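# The Price of Linear Guidance Under Time-Varying Acceleration Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper quantifies how much control effort saturated linear guidance laws lose relative to the Bounded Optimal Guidance Law (BOGL) of Nahum and Shaferman. The setting is linearized perfect interception with a known target maneuver and a known time-varying acceleration bound.

First, for any bound that does not increase during the flight, the saturated classical Optimal Guidance Law (OGL) either misses or uses at most 1.189 times the optimal effort with zero-order missile dynamics, and 1.491 times with first-order dynamics. The best possible constant is found for any number of real lags.

Second, under a unimodality condition that holds in the BOGL's two-switch setting, an explicit linear law is derived for each capture envelope between those of the OGL and the BOGL. For the above dynamics and bounds, this law uniquely minimizes the worst-case effort ratio among saturated linear feedbacks of the zero-effort miss, provided the envelope exceeds the OGL's by an explicit factor (1.525 for zero-order dynamics). For smaller envelopes, two-sided bounds are obtained. For zero-order dynamics and a bound that decays exponentially by a total factor $e^L$, $L\ge3$, the optimal ratio over the full envelope is found in closed form and grows as $L/6$.

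## I. Introduction

A decreasing acceleration bound can be treated in three ways. It can be ignored in the derivation, with the resulting command clipped. It can be represented softly, by a time-varying weight on the control effort. Or it can be imposed as a hard constraint. The first two choices give a linear feedback followed by a saturation, whereas the third gives a nonlinear feedback. This paper asks how much that nonlinearity is worth.

The standard example of the first approach is the OGL of Cottrell [1]. Rusnak and Meir [2, 3] showed that clipping it is optimal for minimum-phase missiles with a constant bound.

The second approach was taken by Ben-Asher et al. [4], who used an exponential weight, and by Taub and Shima [5], who also imposed an intercept angle. Both laws require tuning. In a class of pursuit games, Turetsky and Glizer [6] obtained the maximal capture zone with a continuous feedback. A maximal capture zone is therefore not new in itself, and the issue here is the effort it costs.

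Nahum and Shaferman [7] took the third approach and derived the BOGL. Related hard-constrained laws have been obtained for powered descent [8] and for intercept-angle guidance [9]. The simulations in [7] show that the BOGL has a larger capture envelope than the saturated OGL, and that it uses less effort than every successful exponential weight tested. They do not determine how large the effort gap can be, or whether a better weight could close it.

Some general performance bounds for saturated control are available. Summers and Goulart [10] computed numerical lower bounds on the optimal cost of constrained min-max problems. Bauso et al. [11] bounded by 2 the approximation ratio of a linear-saturated policy in a scalar robust-stabilization problem. Neither work addresses terminal guidance with a time-varying bound. The classical gain-margin argument for linear-quadratic regulators [12] can be adapted to this setting, but the resulting constants are not sharp (Remark 1).

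This paper determines the exact worst-case loss of the saturated OGL in successful engagements, for real-lag missiles whose bound does not increase during the flight. It then optimizes over all soft constraints simultaneously. Under the conditions of Theorem 3, this minimax problem is solved exactly, and its solution has no tuning parameter.

Section II presents the model, and Sec. III formulates the problem. The saturated OGL is analyzed in Sec. IV, and the minimax law is derived in Sec. V. Section VI treats exponential bounds, and Sec. VII concludes. Appendices A–C contain the longer proofs.

## II. Model and Order Reduction

Let $\tau\in[0,T]$ be the time-to-go. As in [7], the kinematics are linearized and the target maneuver is known. With a suitable sign convention, the Zero-Effort Miss (ZEM) satisfies

$$
\frac{dZ}{d\tau}=p(\tau)u,\qquad |u|\le U(\tau),\qquad Z|_{\tau=T}=Z_0 .\tag{1}
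$$

In the notation of [7], $p=|\varphi|$ and $U=u_{\max}$. Both functions are continuous on $[0,T]$, with $U>0$ on $[0,T]$ and $p>0$ on $(0,T]$. By symmetry, we take $Z_0>0$.

A missile has *$n-1$ real lags* if, up to a positive factor,

$$
p=\mathscr L^{-1}\left[\frac1{s^2}\prod_{i=1}^{n-1}\frac{1}{s+a_i}\right],\qquad a_i>0 .\tag{2}
$$

The zero-order and first-order models of [7] correspond to $n=1$ and $n=2$. A constant factor in $p$ can be absorbed into $Z$.

Introduce the variables

$$
m=\int_0^\tau p^2\,d\xi,\qquad M=m(T),\qquad w=\frac up,\qquad b=\frac Up,\qquad B(m)=\int_0^m b\,dm=\int_0^\tau pU\,d\xi .
$$

The quantities $m$ and $B$ are the integrals $I_2$ and $|I_1|$ of [7]. The dynamics and the control effort become

$$
\frac{dZ}{dm}=w,\qquad |w|\le b,\qquad E=\int_0^Tu^2\,d\tau=\int_0^Mw^2\,dm .\tag{3}
$$

The function $b$ is continuous on $(0,M]$, square integrable, and bounded away from zero. The engagement runs from $m=M$ down to $m=0$. Integrals without limits are over $(0,M]$ with respect to $m$, and $x_+=\max(x,0)$.

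## III. Guidance Problem Formulation

### A. The Bounded Optimum

Interception means $Z=0$ at $m=0$. This is the limit $\alpha\to\infty$ of the miss-distance weight in [7]. Every intercepting trajectory satisfies $|Z(m)|\le B(m)$, and interception is possible exactly when

$$
Z_0\le Z_B\triangleq B(M).
$$

Let $E^*(Z_0)$ be the least effort of an interception. For any $\lambda\ge0$, an intercepting command satisfies $\int w^2=2\lambda Z_0-\lambda^2M+\int(w-\lambda)^2$. Hence

$$
E^*(Z_0)\ge 2\lambda Z_0-\lambda^2M+\int(\lambda-b)_+^2 .\tag{4}
$$

Equality holds when $\int\min(\lambda,b)=Z_0$. The optimal command is then $w=\min(\lambda,b)$, which is the BOGL. In particular, $E^*(Z_0)=Z_0^2/M$ for all sufficiently small $Z_0$.

### B. Saturated Linear Laws

A *saturated linear law* has the form

$$
w=\operatorname{sign}(Z)\min\{K(m)|Z|,\;b(m)\},\tag{5}
$$

where $K\ge0$ is measurable and locally bounded on $(0,M]$. Its effort is denoted by $E_K(Z_0)$.

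Minimizing $\int_0^T\rho u^2d\tau$ without the bound, for a positive continuous weight $\rho$, yields $K=\rho^{-1}/\int_0^m\rho^{-1}dm$. Thus Eq. (5) includes the clipped law of every such soft constraint. The OGL is the case $K=1/m$, and its effort is denoted by $E_O$.

The closed loop is scalar and locally Lipschitz in $Z$. Consequently, its trajectories do not cross for $m>0$, and increasing its right-hand side lowers $Z$ at all later times, that is, at all smaller $m$.

For a required envelope $Z_r\le Z_B$, define the *price of linear guidance* by

$$
\Pi(Z_r)=\inf_K\ \sup_{0<Z_0\le Z_r}\frac{E_K(Z_0)}{E^*(Z_0)} .\tag{6}
$$

The infimum is over all laws (5) that intercept for every $Z_0\le Z_r$. The gain may depend on $p$, $U$, $T$, and $Z_r$, but not on $Z_0$.

## IV. Performance of the Saturated OGL

### A. A Sharp Bound in Terms of the Command Overload

Along a saturated OGL trajectory, let $c=Z/m$, so that $w=\min(c,b)$. The ratio $c/b$ is the unclipped command divided by its limit, and is called the *overload*.

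For $1<\Gamma<2$, let $\eta$ be the root in $(0,1)$ of

$$
(1-\eta)^2=2\Gamma(\Gamma-1)^2\left(\frac\eta\Gamma\right)^{\Gamma/(\Gamma-1)} .\tag{7}
$$

The root exists and is unique, because the left side decreases to zero and the right side increases from zero. Appendix A shows that $\eta>1/2$. Define

$$
C(\Gamma)=\frac{\eta^2}{2\eta-1},\qquad \sigma(\Gamma)=\frac1{\sqrt{2\eta-1}} .\tag{8}
$$

Both constants exceed one. The following inequality, proved in Appendix A, is the main tool of the paper.

**Lemma 1.** *Suppose that $c\le\Gamma b$ throughout a saturated OGL trajectory, where $1<\Gamma<2$. Let $c_0=Z_0/M$. Then the trajectory intercepts, and*

$$
E_O=Mc_0^2+\int(c-b)_+^2,\tag{9}
$$

$$
\int(c-b)_+^2\le C(\Gamma)\int\left(\frac{c_0}{\eta}-b\right)_+^2 .\tag{10}
$$

Equation (10) bounds the clipping accumulated in closed loop by the clipping of a single constant level. The latter is the quantity that appears in Eq. (4).

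**Theorem 1.** *For any $p$ and $U$ as in Eq. (1), if the overload never exceeds $\Gamma\in(1,2)$, then the saturated OGL intercepts and*

$$
E_O(Z_0)\le C(\Gamma)\,E^*(Z_0).
$$

*No smaller constant is valid for all such engagements, and $C(\Gamma)\to\infty$ as $\Gamma\to2$.*

*Proof.* Take $\lambda=c_0/\eta$ in Eq. (4). Since $2\lambda Z_0-\lambda^2M=Mc_0^2/C$, Lemma 1 gives

$$
CE^*\ge Mc_0^2+C\int(c_0/\eta-b)_+^2\ge E_O .
$$

The limit is established in Appendix A, and sharpness in Appendix B. ∎

**Remark 1.** The gain-margin argument substitutes $(c-b)_+\le(\Gamma-1)w$ into Eq. (9). It yields the weaker constant $\kappa=1/[\Gamma(2-\Gamma)]$, because it ignores that the optimal controller also pays for the constraint.

**Remark 2.** The cost inequality of Theorem 1 also holds for the finite-weight cost $\alpha Z^2(t_f)+\int u^2d\tau$ and its OGL. Shift $m$ by $1/\alpha$, and set $b=\infty$ and $w=\alpha Z(t_f)$ on $(0,1/\alpha]$. The problem then takes the form of Eq. (3), and the same proof applies.

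### B. Bounds That Decrease During the Flight

For a climbing missile, $U$ is nondecreasing in $\tau$. In this case, interception itself limits the overload. Appendix C proves that a missile with $n-1$ real lags satisfies

$$
p(\tau)\int_0^\tau p\,d\xi\le\Gamma_n\int_0^\tau p^2\,d\xi,\qquad \Gamma_n=\frac{2n+1}{n+1}.\tag{11}
$$

**Theorem 2.** *Let the missile have $n-1$ real lags, and let $U$ be nondecreasing in the time-to-go. Then the saturated OGL either misses or satisfies*

$$
E_O\le C(\Gamma_n)E^* .
$$

*The constant is the best possible over these missiles and bounds, even if only the polynomial bounds $U=1+\tau^j$ are allowed.*

*Proof.* Monotonicity gives $B\le U\int_0^\tau p\,d\xi$. By Eq. (11),

$$
B(m)\le\Gamma_n\,m\,b(m).\tag{12}
$$

An intercepting trajectory has $Z\le B$, and therefore $c\le\Gamma_nb$. Theorem 1 now applies. Sharpness is shown in Appendix B. ∎

**Table 1. Constants for low-order missiles ($C$ and $\sigma$ rounded up).**

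| Missile dynamics | $\Gamma_n$ | Gain-margin bound $\kappa$ | Sharp bound $C$ | $\sigma$ |
|---|---|---|---|---|
| Zero-order | 3/2 | 4/3 | 1.189 | 1.525 |
| First-order | 5/3 | 9/5 | 1.491 | 1.922 |
| Two real lags | 7/4 | 16/7 | 1.817 | 2.252 |

For a constant bound, the ratio equals one [2, 3]. Theorem 2 states how much of that optimality survives an arbitrary loss of maneuverability. It places no restriction on the number of switching times.

## V. The Minimax Softly Constrained Guidance Law

This section uses the following condition.

**Assumption A.** For some $m_b\in(0,M]$, the function $b$ is nonincreasing on $(0,m_b]$ and nondecreasing on $[m_b,M]$.

This covers the setting of [7], in which $p(0)=0$ and $U-\lambda p$ has at most two roots for every $\lambda>0$. Indeed, there $b(0^+)=\infty$, so a rise of $b$ followed by a fall would make it cross some level three times.

### A. The Capture Envelope of the OGL

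Let $D=B-mb$. Then $D\ge0$ on $(0,m_b]$. For $m_b\le m_1<m_2$,

$$
D(m_2)-D(m_1)=\int_{m_1}^{m_2}[b-b(m_2)]\,dm-m_1[b(m_2)-b(m_1)]\le0 .
$$

Let $m_*$ be the largest $m\le M$ with $D(m)\ge0$, and set $b_*=B(m_*)/m_*$. It follows that $b\le B/m$ on $(0,m_*]$. If $m_*<M$, then $b(m_*)=b_*$ and $b$ is nondecreasing on $[m_*,M]$.

**Proposition 1.** *Under Assumption A, the saturated OGL intercepts if and only if $Z_0\le Z_O\triangleq b_*M$.*

*Proof.* The curve equal to $b_*m$ on $[m_*,M]$ and to $B$ on $(0,m_*]$ solves $dZ/dm=\min(Z/m,b)$ and intercepts. Positive trajectories below it also intercept. Trajectories above it have $Z(m_*)>B(m_*)$, and therefore miss. ∎

### B. Guidance Law Derivation

Fix $Z_r\in[Z_O,Z_B]$. By continuity, there is a level $\mu\ge b_*$ for which the function

$$
\omega(m)=\begin{cases}b_*,& m\le m_*\\ \min\{\mu,b(m)\},& m>m_*\end{cases}\tag{13}
$$

satisfies $\int\omega=Z_r$. This function is continuous and nondecreasing. The proposed gain is

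$$
K_r=\frac{\omega}{W},\qquad W(m)=\int_0^m\omega\,dm .\tag{14}
$$

It is the softly constrained law with weight $\rho=1/\omega$. The curve $W$ is a greatest convex minorant, a construction familiar from isotonic regression [13].

For $Z_r=Z_O$, Eq. (14) is the OGL. For $Z_r=Z_B$, it gives $K_r=\max(1/m,\,b/B)$. In the notation of [7], the unclipped command is then

$$
u=\max\left\{\frac{|\varphi|}{I_2},\ \frac{u_{\max}}{|I_1|}\right\}Z ,\tag{15}
$$

which requires no switching times or iterations.

### C. Minimax Optimality

Define

$$
R=\frac{M}{Z_r^2}\int\omega^2,\qquad \delta=\int_0^{m_*}b^2\,dm-m_*b_*^2 .\tag{16}
$$

The Cauchy–Schwarz inequality gives $R\ge1$ and $\delta\ge0$.

**Theorem 3.** *Let Assumption A hold, and let $Z_O\le Z_r\le Z_B$.*

1. *The law $K_r$ intercepts for all $Z_0\le Z_r$, its worst-case effort ratio is at most $R+M\delta/Z_r^2$, and*
$$
R\le\Pi(Z_r)\le R+\frac{M\delta}{Z_r^2}.
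$$
2. *Suppose also that the missile has $n-1$ real lags, that $U$ is nondecreasing in the time-to-go, and that $Z_r\ge\sigma(\Gamma_n)Z_O$. Then*
$$
\Pi(Z_r)=R,
$$
*and $K_r$ is the unique minimizer in Eq. (6), up to sets of measure zero.*

*Proof.* **Lower bound.** Let $K$ intercept from $Z_r$, and let

$$
Y(m)=Z_r\exp\left(-\int_m^MK\,dm\right)
$$

be its unclipped trajectory. Clipping slows the decrease of the ZEM, so $Y$ lies below the clipped trajectory. The latter intercepts, and hence lies below $B$. Thus $0\le Y\le B$ and $Y(0^+)=0$.

On each interval $[\varepsilon,M]$, the gain is bounded. The trajectory from $yZ_r$ is therefore unsaturated there for small $y>0$, and equals $yY$. Also, $E^*(yZ_r)=y^2Z_r^2/M$ for small $y$. Letting $y\to0$ and then $\varepsilon\to0$ gives

$$
\sup_{0<Z_0\le Z_r}\frac{E_K}{E^*}\ge\frac M{Z_r^2}\int (Y')^2 .\tag{17}
$$

The function $Y-W$ is absolutely continuous and vanishes at both endpoints. The nonnegative measure $d\omega$ is supported where $W=B\ge Y$. Integration by parts yields

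$$
\int\omega(Y'-\omega)=\int_{(0,M]}(W-Y)\,d\omega\ge0 .
$$

Consequently,

$$
\int(Y')^2\ge\int\omega^2+\int(Y'-\omega)^2 .\tag{18}
$$

This proves $\Pi\ge R$. Moreover, a law with worst-case ratio $R$ must have $Y=W$, and hence $K=K_r$ almost everywhere.

**Effort of the proposed law.** Let $Z_0=yZ_r$ with $0<y\le1$. On $(m_*,M]$, the trajectory is $yW$, because $y\omega\le b$. On $(0,m_*]$, we have $K_r=1/m$, so the law is the saturated OGL started from $yB(m_*)$. Denote this part of the trajectory by $Z_y$.

The function $Z_y/y$ solves $dZ/dm=\min(Z/m,\,b/y)$ and equals $B$ at $m_*$. The function $B$ solves the same equation with $b$ in place of $b/y$. By comparison, $Z_y\le yB$, so the law intercepts.

Along any saturated OGL trajectory,

$$
\frac{d}{dm}\frac{Z^2}{m}=2cw-c^2=w^2-(c-b)_+^2 .\tag{19}
$$

Here $Z_y^2/m\le B^2/m\le\int_0^mb^2dm\to0$ as $m\to0$. Integrating Eq. (19) over $(0,m_*]$ and adding the effort on $(m_*,M]$ gives

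$$
E_{K_r}(Z_0)=R\,\frac{Z_0^2}{M}+X(y),\qquad X(y)=\int_0^{m_*}\left(\frac{Z_y}{m}-b\right)_+^2dm .\tag{20}
$$

For $y=1$, the trajectory on $(0,m_*]$ is $B$, so Eq. (19) gives $X(1)=\delta$. Since $Z_y/m-b\le y(B/m-b)$, we obtain $X(y)\le y^2\delta$. Together with $E^*\ge Z_0^2/M$, this proves part 1.

**Exactness.** Under the assumptions of part 2, Eq. (12) holds. Lemma 1 therefore applies on $(0,m_*]$ with $\Gamma=\Gamma_n$ and $c_0=yb_*$. Since $\sqrt C/\eta=\sigma$ and $C\ge1$,

$$
X(y)\le\int_0^{m_*}\left(\sigma yb_*-\sqrt C\,b\right)_+^2dm\le\int\left(\frac{Z_0}{M}-b\right)_+^2 .
$$

The last step uses $\sigma b_*\le Z_r/M$. By Eq. (4) with $\lambda=Z_0/M$, the right side is at most $E^*-Z_0^2/M$. Equation (20) now yields

$$
E_{K_r}\le E^*+(R-1)\frac{Z_0^2}M\le R\,E^* .
$$

This matches the lower bound, and uniqueness follows from Eq. (18). ∎

In part 2, the worst case is attained in the easy engagements. To cover the edge of the envelope, a linear law must maneuver early. Linearity then forces it to maneuver early for small errors too, where this is wasteful.

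## VI. Application to Exponential Acceleration Bounds

Consider zero-order dynamics and $U\propto e^{k\tau}$ with $k>0$, the atmospheric model that motivates [7]. After scaling, $p=\tau$, $U=e^\tau$, and $T=L$, where $e^L$ is the ratio of the initial bound to the final bound. Then

$$
m=\frac{\tau^3}3,\qquad b=\frac{e^\tau}\tau,\qquad B=(\tau-1)e^\tau+1,
$$

and Assumption A holds.

The equation $D=0$ becomes $e^\tau(\tau^2-3\tau+3)=3$. Its unique positive root is $\tau_*\approx1.3608$. For $L>\tau_*$,

$$
b_*=\frac{e^{\tau_*}}{\tau_*}\approx2.8654,\qquad \delta=\frac{e^{2\tau_*}-1}{2}-\frac{\tau_*e^{2\tau_*}}3\approx0.2056 .
$$

The ratio $Z_B/Z_O=B(M)/(b_*M)$ increases for $L>\tau_*$, since $D<0$ there. At $L=3$ it is approximately $1.596$, which exceeds $\sigma(3/2)$. Theorem 3 therefore gives, for every $L\ge3$,

$$
\Pi(Z_B)=\frac{L^3\left(e^{2L}-1-2\delta\right)}{6\left[(L-1)e^L+1\right]^2}=\frac L6+\frac13+O\!\left(\frac1L\right).\tag{21}
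$$

**Table 2. Envelope ratio and price of linear guidance for an exponential bound.**

| $L$ | $Z_B/Z_O$ | $\Pi(Z_B)$ |
|---|---|---|
| 2 | 1.098 | between 1.007 and 1.016 |
| 3 | 1.596 | 1.067 |
| 4 | 2.696 | 1.170 |
| 6 | 9.782 | 1.439 |

For example, at $L=3$ the bound falls by a factor of about 20. Equation (15) then recovers the entire BOGL envelope with a worst-case effort penalty of about 6.7%, and no law of the form (5) does better. As $L$ grows, the unavoidable penalty is unbounded.

**Remark 3.** The weight $\rho=1/U$ belongs to the exponential family of [4]. It also covers the full envelope. Indeed, since $p$ is increasing, its gain satisfies $K=U/\int_0^\tau p^2U\,d\xi\ge b/B$, so $Z=B$ is a closed-loop trajectory. However, no exponential weight is minimax on the full envelope for $L\ge3$. Uniqueness would force $K=1/m$ near interception, and hence a constant weight, whose envelope is only $Z_O$.

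## VII. Conclusions

The benefit of a hard time-varying acceleration constraint was quantified for linearized perfect interception. For real-lag missiles whose bound does not increase during the flight, the saturated OGL is within a sharp constant of the optimal effort whenever it intercepts.

Under Assumption A, any larger feasible envelope can be covered by an explicit saturated linear law. For the same missiles and bounds, this law is the unique minimax solution once the envelope is at least $\sigma(\Gamma_n)$ times that of the OGL. For envelopes between $Z_O$ and this threshold, the minimax value was bracketed but not determined exactly. Nonlinear kinematics, unknown target maneuvers, and the dependence of the bound on the flown trajectory were not considered.

## Appendix A. Proof of Lemma 1

### A. The Constants

Set $r=1/\Gamma$, $q=1-r\in(0,1/2)$, and $h(x)=rx^{-q}$ on $(0,1]$. Then

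$$
\int_0^1h\,dx=1,\qquad\int_0^1h^2dx=\frac{r^2}{2r-1}=\kappa .
$$

Define $G(c)=\int_0^1(1-ch)_+^2dx$. For $0<rc\le1$, direct integration gives

$$
G(c)=1-2c+\kappa c^2-\frac{2q^2}{r(2r-1)}(rc)^{1/q}.
$$

Equation (7) is therefore equivalent to

$$
G(\eta)=(\kappa-1)(2\eta-1).\tag{A1}
$$

Since $0<G(\eta)\le1$, it follows that $\eta>1/2$ and $C\ge(\kappa-1)/4$. In particular, $C\to\infty$ as $\Gamma\to2$.

### B. An Auxiliary Function

For $w\ge0$ and $c>0$, define

$$
Q(w)=w^2-2Cw+C,\qquad f(w)=Q(w)-C(1-w)_+^2,\qquad \Phi(c)=\int_0^1f(ch(x))\,dx .
$$

The function $f$ equals $(1-C)w^2$ on $[0,1]$, where it is decreasing. It equals $Q$ on $[1,\infty)$, where it is convex. Expanding the integral gives

$$
\Phi(c)=Q(c)+c^2\left[\kappa-1-C\,\frac{G(c)}{c^2}\right].
$$

By Eqs. (8) and (A1), both $Q$ and the bracket vanish at $\eta$. The function $G(c)/c^2=\int_0^1(1/c-h)_+^2dx$ is nonincreasing. Hence

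$$
\Phi(\eta)=0,\qquad \Phi(c)\ge Q(c)\ge f(c)\quad\text{for }c\ge\eta .\tag{A2}
$$

A change of variables gives $c^{-1/q}\Phi(c)=\int_0^{c^{-1/q}}f(rx^{-q})\,dx$. Differentiating,

$$
\left(c^{-1/q}\Phi\right)'=-\frac{f(rc)}{q\,c^{1+1/q}},\qquad\text{that is,}\qquad \Phi(c)-qc\,\Phi'(c)=f(rc).\tag{A3}
$$

We claim that

$$
f(w)\le\ell(w)\triangleq\Phi(c)+\Phi'(c)(w-c)\qquad\text{for } c\ge\eta,\quad rc\le w\le c .\tag{A4}
$$

Equality holds at $w=rc$ by Eq. (A3), and the inequality holds at $w=c$ by Eq. (A2). If $rc\ge1$, the convexity of $f$ proves the claim.

Suppose instead that $rc<1$. Then $f(r\xi)<0$ for $\xi\in[\eta,c]$. The first form of Eq. (A3) gives $\Phi(c)\ge0$, and the second then gives $\Phi'(c)>0$. On $[rc,\min(1,c)]$, the function $f$ decreases while $\ell$ increases, so $f\le\ell$ there. If $c>1$, convexity extends the inequality to $[1,c]$, since it holds at both endpoints. This proves Eq. (A4).

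### C. Integration Along the Trajectory

The overload assumption gives $rc\le w\le c$. Thus $dZ/dm\ge rZ/m$, and $Z\le Z_0(m/M)^r$. Because $r>1/2$, the trajectory intercepts, $c$ is square integrable, and $mc^2\to0$ as $m\to0$. Integrating the identity (19) proves Eq. (9).

Both sides of Eq. (10) are homogeneous of degree two in $(Z,b)$, so we may assume $c_0=\eta$. Since $dc/dm=(w-c)/m\le0$, we have $c\ge\eta$ throughout. At every point,

$$
Q(w)-C(1-b)_+^2\le\Phi(c)+\Phi'(c)(w-c)=\frac d{dm}\big[m\Phi(c)\big].\tag{A5}
$$

Indeed, if $w=c$, this follows from Eq. (A2). If $w=b$, the left side is $f(w)$, and Eq. (A4) applies.

The function $m\Phi(c)$ vanishes at $m=M$. It also tends to zero as $m\to0$, since $\Phi(c)=O(1+c^2)$. Integrating Eq. (A5) therefore gives $\int Q(w)\le C\int(1-b)_+^2$. Finally, $\int w=M\eta$, so Eq. (9) gives

$$
\int Q(w)=MQ(\eta)+\int(c-b)_+^2=\int(c-b)_+^2 .
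$$

This proves Eq. (10). ∎

## Appendix B. Sharpness of the Constant

### A. A Limiting Engagement

Fix $\Gamma\in(1,2)$, and let $n>0$ be the real number with $\Gamma=\Gamma_n$. Take $p=\tau^n$, with $U=1$ on $[0,1]$ and $U=\infty$ on $(1,T]$. With $m_1=1/(2n+1)$, we have $b=(m/m_1)^{-q}$ and $B=\Gamma mb$ on $(0,m_1]$.

Set $\lambda=\Gamma/\eta$, and choose $T>1$ so that $\int\min(\lambda,b)=\Gamma M$. This is possible because the left side is smaller at $M=m_1$ and then grows in $M$ at the rate $\lambda>\Gamma$. Let $Z_0=\Gamma M$. Then $\lambda=c_0/\eta$, and Eq. (4) is an equality.

The saturated OGL has $c=\Gamma$ on $[m_1,M]$ and $Z=B$ afterward. Using Eq. (A1),

$$
\int(c-b)_+^2=\Gamma^2m_1(\kappa-1)=C\lambda^2m_1G(\eta)=C\int(\lambda-b)_+^2 .
$$

Thus Eq. (10) is also an equality, and $E_O=CE^*$.

### B. Approximation by Polynomial Bounds

Keep $T$ fixed, and let $U_j=1+\tau^j$. For Theorem 1, take $p_j=\tau^n$, which satisfies Eq. (11) with equality. For Theorem 2, $n$ is an integer, and $p_j$ is taken to be $n!$ times the function in Eq. (2) with all $a_i=1/j$. In both cases, $p_j$ is increasing and converges uniformly to $\tau^n$. Choose

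$$
Z_{0,j}=c_j\int_0^Tp_j^2\,d\tau,\qquad c_j=\frac{\int_0^1p_j\,d\tau}{\int_0^1p_j^2\,d\tau}\to\Gamma .
$$

For large $j$, we have $c_jp_j\le2\tau^n\le U_j$ on $[1,T]$. The OGL is therefore unsaturated there, and reaches $Z=\int_0^1p_j\,d\tau$ at $\tau=1$.

Under the bound $U=1$, the curve $\int_0^\tau p_j\,d\xi$ is a closed-loop trajectory, because $p_j$ is increasing. Since $U_j\ge1$, the actual trajectory lies below this curve and intercepts. By Eq. (12), its overload is at most $\Gamma$.

On each interval $[\varepsilon,1]$, the closed-loop right-hand sides are uniformly Lipschitz in $Z$ and converge in $L^1$ in $\tau$, uniformly for bounded $Z$. Gronwall's inequality gives convergence of the trajectories. The commands therefore converge almost everywhere on $(0,T]$, and Fatou's lemma yields $\liminf E_{O,j}\ge E_O$.

The functions $\nu\mapsto\int_0^Tp_j\min(\nu p_j,U_j)\,d\tau$ are continuous and nondecreasing, and converge pointwise to a strictly increasing function. Hence the BOGL levels $\lambda_j$ converge to $\lambda$, and dominated convergence gives $E_j^*\to E^*$. It follows that $\liminf E_{O,j}/E_j^*\ge C(\Gamma)$, which proves sharpness in both theorems. ∎

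## Appendix C. Missiles with Real Lags

The function $p$ in Eq. (2) is analytic, has a zero of order $n$ at the origin, and satisfies $p'>0$ for $\tau>0$. We first show by induction that

$$
(p/p')'\ge1/n .\tag{C1}
$$

Equality holds for $p=\tau$. Suppose that Eq. (C1) holds for $p$. Adding a lag produces $\tilde p$, with $\tilde p'+a\tilde p=p$ and $\tilde p(0)=0$. Put $z=p/p'$ and $v=\tilde p/\tilde p'$. Differentiation gives

$$
v'=(1+av)\left(1-\frac vz\right),\qquad v''=av'\left(1-\frac vz\right)+\frac{1+av}{z}\left(\frac vz\,z'-v'\right).
$$

Wherever $0<v'\le1/(n+1)$, the first identity implies $n/(n+1)\le v/z<1$. The second identity and $z'\ge1/n$ then give $v''>0$.

Now $v'(0^+)=1/(n+1)$. If $v'$ reached a value in $(0,1/(n+1))$, then $v''\le0$ at the first time it took that value, which is a contradiction. Thus $v'\ge1/(n+1)$, and the induction is complete.

Let $P=\int_0^\tau p\,d\xi$. By Eq. (C1),

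$$
(p^2/p')'=p+p\,(p/p')'\ge\frac{n+1}{n}\,p .
$$

Integrating from zero gives $p'P\le np^2/(n+1)$. Therefore $(pP)'=p^2+p'P\le\Gamma_np^2$, and a second integration proves Eq. (11). ∎

## References

[1] Cottrell, R. G., "Optimal Intercept Guidance for Short-Range Tactical Missiles," *AIAA Journal*, Vol. 9, No. 7, 1971.

[2] Rusnak, I., and Meir, L., "Optimal Guidance for Acceleration Constrained Missile and Maneuvering Target," *IEEE Transactions on Aerospace and Electronic Systems*, Vol. 26, No. 4, 1990.

[3] Rusnak, I., and Meir, L., "Optimal Guidance for High-Order and Acceleration Constrained Missile," *Journal of Guidance, Control, and Dynamics*, Vol. 14, No. 3, 1991.

[4] Ben-Asher, J. Z., Farber, N., and Levinson, S., "New Proportional Navigation Law for Ground-to-Air Systems," *Journal of Guidance, Control, and Dynamics*, Vol. 26, No. 5, 2003.

[5] Taub, I., and Shima, T., "Intercept Angle Missile Guidance Under Time Varying Acceleration Bounds," *Journal of Guidance, Control, and Dynamics*, Vol. 36, No. 3, 2013.

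[6] Turetsky, V., and Glizer, V. Y., "Continuous Feedback Control Strategy with Maximal Capture Zone in a Class of Pursuit Games," *International Game Theory Review*, Vol. 7, No. 1, 2005.

[7] Nahum, O., and Shaferman, V., "Optimal Ground-to-Air Interception with Time-Varying Acceleration Bounds," arXiv:2606.15105, 2026.

[8] Nataf, O., and Shaferman, V., "Optimal Bounded Thrust Powered Descent with Analytical Ground-Collision Avoidance," arXiv:2606.17050, 2026.

[9] Azaryahu, Y., and Shaferman, V., "Optimal Guidance with Terminal Intercept-Angle Constraints and Acceleration Bounds," arXiv:2609.28381, 2026.

[10] Summers, T. H., and Goulart, P. J., "Performance Bounds for Constrained Linear Min-Max Control," arXiv:1307.2087, 2013.

[11] Bauso, D., Maggistro, R., and Pesenti, R., "Robust Sub-Optimality of Linear-Saturated Control via Quadratic Zero-Sum Differential Games," *Journal of Optimization Theory and Applications*, Vol. 184, 2020.

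[12] Safonov, M. G., and Athans, M., "Gain and Phase Margin for Multiloop LQG Regulators," *IEEE Transactions on Automatic Control*, Vol. 22, No. 2, 1977.

[13] Barlow, R. E., Bartholomew, D. J., Bremner, J. M., and Brunk, H. D., *Statistical Inference Under Order Restrictions*, Wiley, 1972.
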